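\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\newcommand{\br}{\bm{r}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\renewcommand{\Pr}{\mathbb{P}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\begin{document}
\title[Minimax estimation under misspecification]{Minimax estimation and uniform inference for linear panel data models under misspecification}
\author{Claude}
\date{Autonomous unpublished manuscript}

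\begin{abstract}
This paper studies the pseudo-true slope of a possibly misspecified linear regression with individual effects, in a stationary panel of $n$ individuals and $T$ periods. Galvao and Kato (2014) showed that the fixed effects estimator has a bias of order $T^{-1}$, and justified inference when $n/T^{3}\to0$ or $n/T^{4}\to0$. We first propose a least squares estimator whose bias depends only on the dependence between the two ends of the sample, and we prove lower bounds for all estimators. With $q>2$ moments, mixing coefficients of order $k^{-\nu}$ and degree of misspecification $\tau$, the minimax rate is
\[
\tau n^{-1/2}+(nT)^{-\min\{1/2,\ \gamma/(\nu+1)\}}+T^{-\gamma},\qquad \gamma=\nu(1-2/q),
\]
up to a logarithmic factor when $\nu(1-4/q)=1$. The estimator attains this rate without tuning. Under geometric mixing we find the exact constant in the logarithmic threshold for $T$. Second, we show that clustered standard errors and the cross section bootstrap are valid uniformly in the degree of misspecification. When $\nu(1-4/q)>1$ this holds for $T\ll n\ll T^{2\gamma-1}$, and outside this range no estimator has the same uniform normal limit. We also prove consistency of a trimmed bootstrap variance, a question that Galvao and Kato left open.
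\end{abstract}
\maketitle

\section{Introduction}

Least squares keeps a meaning when the linear model is wrong, because it estimates a best linear approximation \cite{W80}. Galvao and Kato \cite{GK14} carried this fact over to panel data. They let individuals be independent, and let each time series be stationary and mixing given an individual effect $c_i$. The fixed effects (FE) estimator then converges to the slope $\bbeta_0$ of the best approximation of the form $g(c_i)+\bx_{it}'\bm b$ to $\E[y_{it}\mid\bx_{it},c_i]$.

Their main result \cite[Proposition 3.1]{GK14} assumes more than eight moments and fast enough mixing. It shows that the FE estimator has an incidental parameters bias of order $T^{-1}$ and a random error of order $d_{nT}^{-1/2}$, where $d_{nT}$ is $nT$ or $n$ according to the kind of misspecification. The half-panel jackknife (HPJ) of \cite{DJ15} lowers the bias to $O(T^{-2})$. For a fixed distribution, this gives valid inference when $\sqrt{d_{nT}}/T^{2}\to0$.

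We have two aims. The first is to find how well $\bbeta_0$ can be estimated at all. We demean the data within time blocks and add one further observation per individual, the difference between the last and first block means. Least squares on these data has the same first order variance as the FE estimator, but its bias is controlled by a single mixing coefficient at a lag that can be close to $T$. We then construct two models that generate exactly the same $T$ periods of data and whose slopes differ by a comparable amount. Under polynomial mixing this leads to the minimax rate for every number of moments $q>2$, every degree of misspecification and every relative size of $n$ and $T$. Under mixing at rate $e^{-\vartheta k}$ with $q>4$, the critical number of periods is $\log n/\{2\vartheta(1-2/q)\}$. Above it our estimator behaves as if the individual means were known, and below it no estimator is uniformly $\sqrt n$-consistent.

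The second aim is inference that is uniform in the degree of misspecification. We prove such uniformity for the clustered covariance matrix (CCM) estimator \cite{A87} and for the cross section bootstrap. Under polynomial mixing, we show that our restrictions on $(n,T)$ are necessary.

Several lines of work are close to ours. Model-free bias corrections for stationary panels were developed by Okui \cite{O10} and, in a framework like that of \cite{GK14}, by Okui and Yanagi \cite{OY19}. Further terms of a bias expansion in powers of $T^{-1}$ can be removed by higher order jackknives \cite{DJ15,OY19}, by orthogonalization \cite{BJW24}, or by iterating the bootstrap \cite{HJ24,HJ26}. A correction of fixed order generally leaves a bias that is a power of $T$. Inference that is uniform in the degree of slope heterogeneity was studied in \cite{LY18,LS23,FGLV26}, and we take that formulation of the inference problem from these papers. To our knowledge, neither the minimax rate for $\bbeta_0$ nor necessary conditions on $(n,T)$ have been obtained for this problem.

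Section \ref{sec:est} defines the estimator, and Section \ref{sec:asy} gives the upper and lower bounds. Section \ref{sec:inf} treats inference, Section \ref{sec:num} works out an example, and Section \ref{sec:con} lists what remains open. All proofs are in the appendices.

{\bf Notation}: Superscripts $a,b$ index coordinates, so $\beta^{1}$ is the first coordinate of $\bbeta$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and $\bz^{\otimes2}=\bz\bz'$. Constants $C$ depend only on the quantities $p,q,M,\kappa,\alpha(\cdot)$ fixed in Section \ref{sec:asy}. We write $a_n\ll b_n$ for $a_n/b_n\to0$.

{\bf Note on asymptotics}: Limits are taken as $n\to\infty$ with $T=T_n\to\infty$. The distribution of the data, the number of blocks and the linear combination under study may all change with $n$. Our asymptotic statements are therefore uniform statements.

\section{Block difference estimator}\label{sec:est}

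We observe $\bz_{it}=(y_{it},\bx_{it}')'\in\mathbb R^{1+p}$ for $i\le n$ and $t\le T$. Put $\tilde\bz_{it}=(\tilde y_{it},\tilde\bx_{it}')'=\bz_{it}-\E[\bz_{it}\mid c_i]$. As in \cite{GK14}, let
\[
A=\E[\tilde\bx_{it}\tilde\bx_{it}'],\qquad \bbeta_0=A^{-1}\E[\tilde\bx_{it}\tilde y_{it}],\qquad \epsilon_{it}=\tilde y_{it}-\tilde\bx_{it}'\bbeta_0 .
\]
The vector $\bm s_i=\E[\tilde\bx_{it}\epsilon_{it}\mid c_i]$ has mean zero and vanishes under correct specification. We measure the degree of misspecification by
\[
\tau=(\E\|\bm s_i\|^2)^{1/2},\qquad \tau_\infty=\operatorname{ess\,sup}\|\bm s_i\| .
\]
The two cases of \cite{GK14} are $\tau=0$, where $d_{nT}=nT$, and fixed $\tau>0$, where $d_{nT}=n$.

Choose an integer $K$ with $3\le K\le T$ and set $h=\lfloor T/K\rfloor$. Form the disjoint blocks
\[
I_j=\{(j-1)h+1,\dots,jh\}\quad(j<K),\qquad I_K=\{T-h+1,\dots,T\},
\]
and call their union $I$. With $\bar\bz_{ij}=h^{-1}\sum_{t\in I_j}\bz_{it}$, define
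\begin{equation}\label{Q}
Q_i=\frac1{Kh}\sum_{j=1}^K\sum_{t\in I_j}(\bz_{it}-\bar\bz_{ij})^{\otimes2}+\frac12(\bar\bz_{iK}-\bar\bz_{i1})^{\otimes2}.
\end{equation}
Let $A_i$ and $S_i$ be the $(\bx,\bx)$ and $(\bx,y)$ parts of $Q_i$, and let $\hat A$ and $\hat S$ be their averages over $i$. The {\em block difference} (BD) estimator is
\[
\hat\bbeta=\hat A^{-1}\hat S,
\]
with $\hat\bbeta=\bm0$ if $\hat A$ is singular. It is a weighted least squares estimator on transformed data.

To see why it works, put $\bm\eta_{ij}=h^{-1}\sum_{t\in I_j}\tilde\bz_{it}$. The individual means cancel in \eqref{Q}, so
\begin{equation}\label{D}
Q_i=\frac1{Kh}\sum_{t\in I}\tilde\bz_{it}^{\otimes2}+D_i,\qquad
D_i=\frac12(\bm\eta_{iK}-\bm\eta_{i1})^{\otimes2}-\frac1K\sum_{j=1}^K\bm\eta_{ij}^{\otimes2}.
\end{equation}
By stationarity, $\E[\bm\eta_{ij}^{\otimes2}]$ does not depend on $j$. Hence
\begin{equation}\label{ED}
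\E[D_i]=-\tfrac12\E[\bm\eta_{i1}\bm\eta_{iK}'+\bm\eta_{iK}\bm\eta_{i1}'] .
\end{equation}
The long difference restores exactly the variance that demeaning removes. Only autocovariances at lags $T-2h+1$ and above remain.

\begin{remark}[Related transformations]
With $K=2$ and $T$ even, \eqref{Q} is the half-panel jackknife of the least squares criterion, as in the jackknifed likelihood of \cite{DJ15}. The two blocks are then adjacent, so short lags survive in \eqref{ED}. With $K=T$ it gives the long difference estimator \cite{GH86}, which discards all but two periods. The BD estimator combines the two ideas.
\end{remark}

\section{Asymptotic properties and optimality under misspecification}\label{sec:asy}

Fix $q>2$, $M\ge3$, $0<\kappa\le3/4$, and a nonincreasing sequence $\alpha(k)\in(0,1/4]$, $k\ge1$, that tends to zero. Set $\alpha(0)=1$. The numerical restrictions on $M$ and $\kappa$ matter only for the lower bounds.

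\begin{description}
\item[(A1)] The sequences $(c_i,\bz_{i1},\bz_{i2},\dots)$ are i.i.d.\ over $i$, with $c_i$ in a Polish space. Given $c_i$, the process $\{\bz_{it}\}_t$ is stationary, and its $\alpha$-mixing coefficients are at most $\alpha(k)$ a.s.
\item[(A2)] $\E[|\tilde z_{it}^{a}|^q\mid c_i]\le M^q$ a.s.\ for every coordinate $a$.
\item[(A3)] $\lambda_{\min}(A)\ge\kappa$.
\end{description}

Let $\cP$ be the class of laws satisfying (A1)--(A3), and let $\cP(\bar\tau)$ be the subclass with $\tau\le\bar\tau$. Define
\[
\Delta_T=\alpha(T-2h+1)^{1-2/q},\qquad
e_N=\inf_{m\ge1}\Big\{\alpha(m)^{1-2/q}+\sqrt{\Lambda(m)/N}\Big\},
\]
where $\Lambda(m)=\sum_{k=0}^{m-1}\alpha(k)^{1-4/q}$ if $q>4$, and $\Lambda(m)=m\,\alpha(m)^{1-4/q}$ if $q\le4$. If $\Lambda$ is bounded, then $e_N\le CN^{-1/2}$.

\begin{proposition}\label{upper}
Under (A1)--(A3),
\[
\hat\bbeta-\bbeta_0=O_{\Pr}(\tau n^{-1/2}+e_{nh}+\Delta_T).
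\]
\end{proposition}

For the converse, let $\ell_N$ be the least integer $\ell\ge1$ with $12N\alpha(\ell)\le\ell$, and put
\[
\underline\Delta_T=\max_{\ell\ge T}\frac{\ell-T+1}{\ell}\,\alpha(\ell)^{1-2/q},\qquad
\underline e_N=N^{-1/2}+\alpha(\ell_N)^{1-2/q}.
\]

\begin{proposition}\label{lower}
Let $T\ge2$.

(i) There are $P_0,P_1\in\cP(0)$ under which $(\bz_{i1},\dots,\bz_{iT})$ has the same distribution, while
\[
\beta_0^1(P_1)-\beta_0^1(P_0)\ge\tfrac3{16}\underline\Delta_T .
\]

(ii) There is an absolute constant $c_0>0$ such that, for all $n\ge1$, all $\bar\tau\in[0,1]$ and every estimator $\tilde\beta^1$,
\[
\sup_{P\in\cP(\bar\tau)}P\big\{|\tilde\beta^1-\beta_0^1|\ge c_0(\bar\tau n^{-1/2}+\underline e_{nT}+\underline\Delta_T)\big\}\ge\tfrac13 .
\]
\end{proposition}

Part (i) is a failure of identification, which no number of individuals can repair. We call a sequence the minimax rate if some estimator has error $O_{\Pr}$ of that order uniformly over the class, and a lower bound of that order holds as in (ii). The next corollary is our main result on estimation.

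\begin{corollary}\label{poly}
Let $\alpha(k)\asymp k^{-\nu}$ with $\nu>0$, and put $\gamma=\nu(1-2/q)$. If $\nu(1-4/q)\ne1$, then for any $\bar\tau=\bar\tau_n\in[0,1]$ the minimax rate over $\cP(\bar\tau)$ is
\begin{equation}\label{rate}
\bar\tau n^{-1/2}+(nT)^{-\min\{1/2,\ \gamma/(\nu+1)\}}+T^{-\gamma},
\end{equation}
and the BD estimator with $K=3$ attains it. If $\nu(1-4/q)=1$, the lower bound still holds, and the upper bound holds with the middle term multiplied by $\sqrt{\log(nT)}$.
\end{corollary}

The three terms in \eqref{rate} come from sampling individuals, from sampling periods, and from confusing persistence with an individual effect. The estimator uses no knowledge of $(\nu,q,\tau)$.

A limit distribution needs more. Let $\Sigma_{nT}$ be the covariance matrix of $(nT)^{-1}\sum_{i,t}\tilde\bx_{it}\epsilon_{it}$. For a unit vector $\br$, put $\sigma_{nT}^2=\br'A^{-1}\Sigma_{nT}A^{-1}\br$.

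\begin{description}
\item[(A4)] $q>4$ and $\sum_k\alpha(k)^{1-4/q}<\infty$. Moreover, either $K$ is bounded, or $K\ll\sqrt T$ and $\sum_kk\,\alpha(k)^{1-4/q}<\infty$.
\item[(A5)] $\liminf nT\sigma_{nT}^2>0$ and $\tau_\infty/(n\sigma_{nT})\to0$.
\end{description}

The first half of (A5) excludes a vanishing long run variance. Since $\tau_\infty\le C$, it implies the second half whenever $T/n\to0$. Condition (A5) also holds, with no restriction on $T/n$, for any fixed law such that $\lim d_{nT}\Sigma_{nT}$ is nonsingular. That is the setting used for inference in \cite{GK14}.

\begin{proposition}\label{clt}
Under (A1)--(A4) there are nonrandom vectors $\bm b_T=O(\Delta_T)$ such that
\begin{equation}\label{bah}
\hat\bbeta-\bbeta_0-\bm b_T=A^{-1}\frac1{nT}\sum_{i=1}^n\sum_{t=1}^T\tilde\bx_{it}\epsilon_{it}+O_{\Pr}(\tau/n)+o_{\Pr}\{(nT)^{-1/2}\}.
\end{equation}
If (A5) holds too, then $\br'(\hat\bbeta-\bbeta_0-\bm b_T)/\sigma_{nT}\stackrel{d}{\to}N(0,1)$.
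\end{proposition}

The leading term is that of the infeasible regression of $\tilde y_{it}$ on $\tilde\bx_{it}$. When mixing is fast it pays to let $K$ grow, since the lag $T-2h+1$ is then $T\{1+o(1)\}$.

\begin{corollary}\label{geom}
Let $q>4$ and $-\log\alpha(k)\sim\vartheta k^{\mu}$ for some $\vartheta,\mu>0$. Take $K=\max\{3,\lfloor T^{1/3}\rfloor\}$ and put
\[
T_n^*=\left\{\frac{\log n}{2\vartheta(1-2/q)}\right\}^{1/\mu}.
\]
If $\liminf T/T_n^*>1$, then Proposition \ref{clt} holds with $\bm b_T=\bm0$. If $\limsup T/T_n^*<1$, then no estimator is $\sqrt n$-consistent uniformly over $\cP(0)$.
\end{corollary}

\begin{remark}[Relation with \cite{GK14}]
The conditions of \cite{GK14} are (A1)--(A3) with $q=8+\delta$ and $\sum_kk\,\alpha(k)^{\delta/q}<\infty$. They imply (A4) for every $K\ll\sqrt T$. By monotonicity they also give $\alpha(k)^{\delta/q}=o(k^{-2})$, so that
\[
\Delta_T=o(T^{-2-12/\delta}).
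\]
Under their own assumptions, the requirement $\sqrt{d_{nT}}\ll T^2$ thus weakens to $\sqrt{d_{nT}}=O(T^{2+12/\delta})$, with the same limit distribution. For example, with $\delta=4$ and $\tau=0$, the condition $n\ll T^3$ becomes $n=O(T^9)$. In the minimax sense the exponent $2+12/\delta$ cannot be raised: apply Corollary \ref{poly} to $\alpha(k)=k^{-\nu}/4$ with $\nu$ slightly above $2q/\delta$.
\end{remark}

\begin{remark}[Relation with time series results]
The exponent $\gamma/(\nu+1)$ is familiar from Marcinkiewicz--Zygmund laws for a single mixing sequence \cite{R95}, and Lemma \ref{split} uses truncation and blocking of the kind found there. Rare long excursions are a standard way to show that a mixing condition is sharp; see \cite{DMR94}. Proposition \ref{lower}(i) combines them with a mover--stayer mixture \cite{BKM55} so as to obtain exact equality in distribution.
\end{remark}

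\section{Inference}\label{sec:inf}

\subsection{Clustered covariance matrix estimator}

The CCM standard error $\hat\sigma_{nT}$ of the transformed regression is given by
\[
\hat\sigma_{nT}^2=\frac1{n^2}\sum_{i=1}^n(\br'\hat A^{-1}\hat\bg_i)^2,\qquad \hat\bg_i=S_i-A_i\hat\bbeta .
\]

\begin{proposition}\label{ccm}
Under (A1)--(A5), $\hat\sigma_{nT}/\sigma_{nT}\stackrel{\Pr}{\to}1$. If in addition $\Delta_T\ll\sigma_{nT}$, then
\[
\br'(\hat\bbeta-\bbeta_0)/\hat\sigma_{nT}\stackrel{d}{\to}N(0,1).
\]
\end{proposition}

In particular, suppose that $T/n\to0$ and $nT\Delta_T^2\to0$. Then, under (A4), the usual interval has asymptotically exact coverage uniformly over all laws in $\cP$ and all $\br$ with $nT\sigma_{nT}^2$ bounded away from zero. This includes every intermediate degree of misspecification. It also includes the case, set aside in \cite{GK14}, where different linear combinations converge at different rates.

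\subsection{Cross section bootstrap}

Draw $n$ individuals with replacement, and let $w_i$ count the draws of individual $i$. Put $\hat A^*=n^{-1}\sum_iw_iA_i$ and $\hat S^*=n^{-1}\sum_iw_iS_i$. Using the trimming idea of \cite{GW05}, define
\[
\hat\bbeta^*=\begin{cases}(\hat A^*)^{-1}\hat S^*&\text{if }\lambda_{\min}(\hat A^*)\ge\lambda_{\min}(\hat A)/2>0,\\ \hat\bbeta&\text{otherwise.}\end{cases}
\]
Write $\Pr^*$ and $\E^*$ for probability and expectation given the data, and $\Phi$ for the standard normal distribution function.

\begin{proposition}\label{boot}
Under (A1)--(A5),
\[
\sup_{x}\Big|\Pr^*\Big\{\frac{\br'(\hat\bbeta^*-\hat\bbeta)}{\sigma_{nT}}\le x\Big\}-\Phi(x)\Big|\stackrel{\Pr}{\to}0,\qquad
\frac{\E^*[\{\br'(\hat\bbeta^*-\hat\bbeta)\}^2]}{\sigma_{nT}^2}\stackrel{\Pr}{\to}1 .
\]
Both statements also hold for the FE estimator, that is, when $Q_i$ is replaced by the sample covariance matrix of $\bz_{i1},\dots,\bz_{iT}$ with divisor $T$.
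\end{proposition}

Bootstrap intervals are therefore valid under the conditions of Proposition \ref{ccm}.

\begin{remark}[Bootstrap variance]
The last remark in Section 4 of \cite{GK14} asks whether trimming gives a consistent bootstrap covariance matrix for the FE estimator when the incidental parameters bias is present. Proposition \ref{boot} shows that it does, however slowly $T$ grows. The proof avoids expanding the bias, because the scores $\hat\bg_i$ sum to zero exactly.
\end{remark}

\subsection{Necessity of the growth conditions}

Take $\br=(1,0,\dots,0)'$ and let $\cP_T^+=\{P\in\cP:nT\sigma_{nT}^2\ge1/6\}$. Call an estimator $\tilde\beta^1$ {\em uniformly normal} if $(\tilde\beta^1-\beta_0^1)/\sigma_{nT}\stackrel{d}{\to}N(0,1)$ along every sequence of laws in $\cP_T^+$.

\begin{proposition}\label{nec}
Let $q>4$ and $\sum_k\alpha(k)^{1-4/q}<\infty$. If a uniformly normal estimator exists, then $nT\underline\Delta_T^2\to0$ and $T/n\to0$.

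Consequently, if $\alpha(k)\asymp k^{-\nu}$ with $\nu(1-4/q)>1$, a uniformly normal estimator exists if and only if
\[
T\ll n\ll T^{2\gamma-1}.
\]
In that case the BD estimator with $K=3$ is one.
\end{proposition}

The restriction $T\ll n$ is caused by a fraction of order $1/n$ of individuals with a different slope. The second half of (A5) rules out this obstruction in long panels.

\section{Numerical example}\label{sec:num}

Consider the stationary model $y_{it}=c_i+\phi y_{i,t-1}+u_{it}$ with i.i.d.\ innovations independent of $c_i$, and take $x_{it}=y_{i,t-1}$. For fixed $T$ and $n\to\infty$, formula \eqref{ED} shows that the bias of the BD estimator is
\[
-\frac{(1-\phi^2)G}{2(1-\phi G)},\qquad G=\phi^{T-2h}\Big\{\frac{1-\phi^h}{h(1-\phi)}\Big\}^2 .
\]
The bias of the FE estimator \cite{N81} is
\[
F_T=-\frac{(1+\phi)H}{T-1-2\phi H/(1-\phi)},\qquad H=1-\frac{1-\phi^T}{T(1-\phi)},
\]
and that of the HPJ estimator is $2F_T-F_{T/2}$. At $\phi=1/2$ these formulas give the following values.
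\begin{center}
\begin{tabular}{c|ccc}
\hline
$T$&FE&HPJ&BD, $K=3$\\
\hline
12&$-0.134$&$7.8\times10^{-3}$&$-5.2\times10^{-3}$\\
24&$-0.065$&$4.0\times10^{-3}$&$-9.1\times10^{-5}$\\
48&$-0.032$&$1.2\times10^{-3}$&$-8.9\times10^{-8}$\\
\hline
\end{tabular}
\end{center}

The smaller bias has a second order cost in variance. When $K$ divides $T$, the nonzero eigenvalues of the quadratic form \eqref{Q} are $1/T$, repeated $T-K$ times, and $K/T$. If $\{\tilde x_{it}\}$ and $\{\epsilon_{it}\}$ are independent i.i.d.\ sequences, the large-$n$ variance is thus $1+K(K-1)/T$ times that of the infeasible regression. This favors a small $K$ in short panels.

\section{Concluding remarks}\label{sec:con}

A single least squares regression attains the minimax rate for the pseudo-true slope under polynomial mixing. It also yields uniform normal inference on the largest possible range of $(n,T)$. Two gaps remain. On the boundary $\nu(1-4/q)=1$ our bounds differ by a logarithmic factor. Under geometric mixing they locate the threshold for $T$ only up to a factor $1+o(1)$. Stationarity is essential for \eqref{ED}, and we make no claim without it.

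\appendix

\section{Proofs for Section \ref{sec:asy}}

\subsection{Moment bounds for mixing sequences}

In this subsection, processes have mixing coefficients at most $\alpha(k)$. Later we apply the results conditionally on $c_i$, with constants that do not depend on $c_i$.

\begin{theorem}[\cite{D68}]\label{dav}
Let $X$ and $Y$ be functions of a process up to time $t$ and from time $t+k$ on, respectively. If $1<r,s\le\infty$ and $1/r+1/s<1$, then
\[
|\Cov(X,Y)|\le12\|X\|_{L^r}\|Y\|_{L^s}\,\alpha(k)^{1-1/r-1/s}.
\]
\end{theorem}

\begin{theorem}[\cite{R17}, Theorem 6.3, bounded case]\label{rio}
Let $\xi_t$ be centered with $|\xi_t|\le B$. Let $r>2$ and $\Theta=\sum_{k\ge0}(k+1)^{r-2}\alpha(k)<\infty$. Then
\[
\E\Big|\sum_{t=1}^T\xi_t\Big|^r\le C_rB^r\{(\Theta T)^{r/2}+\Theta T\},
\]
where $C_r$ depends only on $r$.
\end{theorem}

The following fourth moment bound is standard.

\begin{lemma}\label{four}
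Let $q>4$, and let $\xi_t$ be centered with $\E|\xi_t|^q\le C$. Then
\[
\E\Big(\sum_{t=1}^l\xi_t\Big)^4\le Cl^2\Big(\sum_{k=0}^{l-1}\alpha(k)^{1-2/q}\Big)^2+Cl\sum_{k=0}^{l-1}(k+1)^2\alpha(k)^{1-4/q}.
\]
\end{lemma}

\begin{proof}
Let $t_1\le\dots\le t_4$ have largest consecutive gap $k$. Cut the product at that gap and apply Theorem \ref{dav} with exponents $(q,q/3)$, $(q/2,q/2)$ or $(q/3,q)$. This gives
\[
|\E[\xi_{t_1}\xi_{t_2}\xi_{t_3}\xi_{t_4}]|\le C\alpha(k)^{1-4/q}+C\{\alpha(t_2-t_1)\alpha(t_4-t_3)\}^{1-2/q}.
\]
At most $3l(k+1)^2$ ordered quadruples have largest gap $k$. Summing proves the claim.
\end{proof}

\begin{lemma}\label{split}
Let $q>2$ and $d\in\{1,2\}$, and let $\xi_t$ be stationary and centered with $\E|\xi_t|^{qd/2}\le C$. For all $h,m\ge1$ we can write $h^{-1}\sum_{t=1}^h\xi_t=U+V$ with
\[
\E|U|^{2d}\le C\Lambda(m)/h,\qquad \E|V|^d\le C\alpha(m)^{1-2/q}.
\]
\end{lemma}

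\begin{proof}
Put $B=\alpha(m)^{-2/(qd)}$, and let $\xi_t^\circ$ be $\xi_t1(|\xi_t|\le B)$ minus its mean. Then
\[
\E|\xi_t-\xi_t^\circ|^d\le CB^{d-qd/2}=C\alpha(m)^{1-2/q}.
\]
Cut $\{1,\dots,h\}$ into $J=\lceil h/m\rceil$ consecutive segments of length $m$, the last possibly shorter. Let $Y_j$ be the sum of $\xi_t^\circ$ over segment $j$. Let $\mathcal F_j$ be generated by the variables in the first $j$ segments, and be trivial for $j\le0$. Define
\[
U=h^{-1}\sum_{j=1}^J(Y_j-\E[Y_j\mid\mathcal F_{j-2}]).
\]
For $t$ in segment $j$, apply Theorem \ref{dav} to $\xi_t^\circ$ and the sign of $\E[\xi_t^\circ\mid\mathcal F_{j-2}]$. Since $|\xi^\circ_t|\le2B$, we get
\[
\E\big|\E[\xi_t^\circ\mid\mathcal F_{j-2}]\big|^d\le CB^d\alpha(m)=C\alpha(m)^{1-2/q}.
\]
The bound on $V$ now follows from Minkowski's inequality.

Put $l=\min(m,h)$. We claim that $\E|Y_j|^{2d}\le Cl^{2d-1}\Lambda(m)$. For $q\le4$, this follows from Minkowski's inequality and $\E|\xi_t^\circ|^{2d}\le CB^{2d-qd/2}=C\alpha(m)^{1-4/q}$. For $q>4$ and $d=1$, it follows from Theorem \ref{dav}. For $q>4$ and $d=2$, it follows from Lemma \ref{four}, because $\sum_{k<l}\alpha(k)^{1-2/q}\le\min\{l,\Lambda(m)\}$.

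The odd and the even summands of $U$ each form a martingale difference sequence, and $J\le2h/l$. The inequalities of Burkholder and Minkowski give
\[
\E|U|^{2d}\le Ch^{-2d}(h/l)^dl^{2d-1}\Lambda(m)\le C\Lambda(m)/h.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{upper}}

For a square matrix $Q$ of order $1+p$, partitioned like $\bz^{\otimes2}$, write $Q[\bbeta]=Q^{\bx y}-Q^{\bx\bx}\bbeta$. Put $\Gamma_i=\E[\tilde\bz_{it}^{\otimes2}\mid c_i]$ and $\zeta_{it}=\tilde\bz_{it}^{\otimes2}-\Gamma_i$. Then $\|\Gamma_i\|\le C$, $\|\bbeta_0\|\le C$ and $\Gamma_i[\bbeta_0]=\bm s_i$.

The matrices $Z_i=Q_i-\Gamma_i$ are i.i.d. By \eqref{D}, \eqref{ED} and Theorem \ref{dav},
\begin{equation}\label{bias}
\|\E Z_i\|=\|\E D_i\|\le C\Delta_T .
\end{equation}
Also, by \eqref{D},
\[
\|Z_i\|\le\frac1K\sum_{j=1}^K\Big\{\Big\|\frac1h\sum_{t\in I_j}\zeta_{it}\Big\|+\|\bm\eta_{ij}\|^2\Big\}+\|\bm\eta_{i1}\|^2+\|\bm\eta_{iK}\|^2 .
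\]
Fix $m$. Apply Lemma \ref{split} with $d=1$ to the entries of $\zeta_{it}$, and with $d=2$ to those of $\tilde\bz_{it}$. By Minkowski's inequality, $\|Z_i\|\le G_i+H_i$ for nonnegative variables with
\[
\E G_i^2\le C\Lambda(m)/h,\qquad \E H_i\le C\alpha(m)^{1-2/q}.
\]
Split $Z_i$ into $Z_iG_i/(G_i+H_i)$ and $Z_iH_i/(G_i+H_i)$, with $0/0=0$. Bound the centered average of the first parts in $L^2$ and that of the second parts in $L^1$. Taking the infimum over $m$ and using \eqref{bias}, we obtain
\[
\E\|\bar Z\|\le C(e_{nh}+\Delta_T),\qquad \bar Z=n^{-1}\textstyle\sum_iZ_i .
\]
This bound tends to zero, since $nh\to\infty$ and $T-2h+1>T/3$. As the $\Gamma_i$ are bounded and i.i.d., $\hat A-A=o_{\Pr}(1)$. So, with probability tending to one,
\[
\hat\bbeta-\bbeta_0=\hat A^{-1}\Big(\frac1n\sum_i\bm s_i+\bar Z[\bbeta_0]\Big),
\]
and $\hat A^{-1}=O_{\Pr}(1)$. Finally, $\E\|n^{-1}\sum_i\bm s_i\|^2=\tau^2/n$. \qed

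\subsection{Proof of Proposition \ref{lower}}\label{app:lower}

We omit the index $i$.

{\bf Step 1}: A family of processes. Fix $\ell\ge1$, and put $\lambda=\alpha(\ell)/\ell$ and $L=\alpha(\ell)^{-1/q}$. Let $J_s$, $s\in\mathbb Z$, be Bernoulli$(\lambda)$ variables and let $\xi_t^0,\dots,\xi_t^p$ be symmetric signs, all independent. Set
\[
y_t=LW_t+(1-W_t)\xi_t^0,\quad x_t^1=LW_t+(1-W_t)\xi_t^1,\quad x_t^a=\xi_t^a\ \ (a\ge2).
\]
An individual of {\em type} $j\in\{0,\dots,\ell\}$ has $W_t=\max_{t-j<s\le t}J_s$, with $W_t=0$ if $j=0$. Thus each $s$ with $J_s=1$ starts a run of length $j$. A {\em stayer} has $W_t=1$ for all $t$. The individual effect $c$ records the type.

Type $j$ is stationary, and
\[
\theta_j:=\Pr(W_t=1)=1-(1-\lambda)^j\le\alpha(\ell)\le1/4 .
\]
Hence $\E|y_t|^q=\E|x_t^1|^q\le2$. After centering, the $L^q$ norms are at most $2^{1+1/q}<3$, as (A2) requires.

To check mixing, recompute $\{\bz_t\}_{t\ge k}$ with $J_s$ replaced by zero for all $s\le0$. The new process is independent of $\{\bz_t\}_{t\le0}$. It differs from the old one with probability at most $\lambda(j-k)_+$. Let $E$ be an event of the past, $F$ an event of the future, and $F^\circ$ the recomputed version of $F$. Then
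\[
|\Cov(1_E,1_F)|=|\Cov(1_E,1_F-1_{F^\circ})|\le\E|1_F-1_{F^\circ}|\le\lambda(j-k)_+\le\alpha(k).
\]
Stayers satisfy the moment and mixing bounds trivially.

For type $j$,
\[
\Var(x_t^1)=(1-\theta_j)(1+L^2\theta_j),\qquad \Cov(x_t^1,y_t)=(1-\theta_j)L^2\theta_j ,
\]
and the other regressors are independent of $(y_t,x_t^1)$. Its slope vector is therefore $(f_j,0,\dots,0)'$, where $f_j=L^2\theta_j/(1+L^2\theta_j)$. A population consisting only of type $j$ belongs to $\cP(0)$.

We have $L^2\theta_j\le1$, and $w\mapsto w/(1+w)$ has derivative at least $1/4$ on $[0,1]$. Moreover, $\theta_\ell-\theta_j=\lambda\sum_{k=j}^{\ell-1}(1-\lambda)^k\ge\frac34(\ell-j)\lambda$. Hence
\begin{equation}\label{gap}
f_\ell-f_j\ge\frac3{16}\,\frac{\ell-j}{\ell}\,\alpha(\ell)^{1-2/q}.
\end{equation}

{\bf Step 2}: Part (i). Let $\ell\ge T$ attain the maximum in $\underline\Delta_T$. Under $P_1$ everyone has type $\ell$. Under $P_0$ an individual is a stayer with probability $\pi=1-(1-\lambda)^{\ell-T+1}$, and has type $T-1$ otherwise.

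For type $j$, the set $\{t\in[1,T]:W_t=1\}$ is the union of the traces $[s,s+j-1]\cap[1,T]$ over those $s$ with $J_s=1$. If $j\ge T-1$, the nonempty traces, as $s$ ranges over $\mathbb Z$, are:
\begin{itemize}
\item each interval $[1,t]$ with $1\le t\le T-1$, exactly once;
\item each interval $[t,T]$ with $2\le t\le T$, exactly once;
\item the whole window $[1,T]$, exactly $j-T+1$ times.
\end{itemize}
So type $\ell$ differs from type $T-1$ only through $\ell-T+1$ additional independent chances to cover the whole window. At least one succeeds with probability $\pi$, and the individual then looks like a stayer. Thus $(W_1,\dots,W_T)$, and with it $(\bz_1,\dots,\bz_T)$, has the same law under $P_0$ and $P_1$.

Stayers have $\tilde y_t=\tilde x_t^1=0$. Hence $\bbeta_0(P_0)=(f_{T-1},0,\dots,0)'$, stayers have $\epsilon_t=0$, and $\tau=0$ under $P_0$. Under both laws $A$ is diagonal, with $A^{aa}=1$ for $a\ge2$. Since $(1-\pi)(1-\theta_{T-1})=1-\theta_\ell$, both have $A^{11}\in[3/4,2]$. So $P_0,P_1\in\cP(0)$, and \eqref{gap} with $j=T-1$ proves (i).

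{\bf Step 3}: Part (ii). We use Le Cam's two point bound. Suppose that the laws of the sample under two models are within $1/3$ in total variation, and that their values of $\beta^1_0$ differ by $\varepsilon$. Then every estimator errs by at least $\varepsilon/2$ with probability at least $1/3$ under one of them. It suffices to give such a pair for each of the four terms in the bound. Part (i) handles $\underline\Delta_T$.

For $\alpha(\ell_{nT})^{1-2/q}$, put $\ell=\ell_{nT}$. If $\ell\ge2T$, this term is at most $2\underline\Delta_T$. Otherwise compare the populations of type $0$ and of type $\ell$. The two samples can be coupled to agree unless a run meets one of the $n$ windows. This has probability at most
\[
n(T+\ell-1)\lambda\le3nT\alpha(\ell)/\ell\le1/4 .
\]
The slopes are separated by \eqref{gap} with $j=0$.

For the last two terms, compare $N$ independent signs of mean $0$ with $N$ independent signs of mean $1/(2\sqrt N)$. The $\chi^2$ divergence is at most $e^{1/4}-1$, so the total variation distance is below $1/3$. Let $x_t^a=\xi_t^a$ for all $a$.

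First take $y_t=\iota_tx_t^1$, where the $\iota_t$ are independent signs with mean $0$ or $1/(2\sqrt{nT})$. Here $\tau=0$, and the slopes differ by $1/(2\sqrt{nT})$. Next take $y_t=\bar\tau cx_t^1$, where $c$ is a sign with mean $0$ or $1/(2\sqrt n)$. Here $\tau\le\bar\tau$, and the slopes differ by $\bar\tau/(2\sqrt n)$. All four models satisfy (A1)--(A3). \qed

\subsection{Proof of Corollary \ref{poly}}

With $K=3$ we have $h\asymp T$ and $\Delta_T\asymp T^{-\gamma}$. Taking $\ell=2T$ shows that $\underline\Delta_T\ge C^{-1}T^{-\gamma}$. Since $\ell_N\asymp N^{1/(\nu+1)}$,
\[
\underline e_N\asymp N^{-1/2}+N^{-\gamma/(\nu+1)} .
\]
If $\nu(1-4/q)>1$, then $\Lambda$ is bounded and $e_N\le CN^{-1/2}$. If $\nu(1-4/q)<1$, then $\Lambda(m)\le Cm^{1-\nu(1-4/q)}$, and $m=\lceil N^{1/(\nu+1)}\rceil$ gives $e_N\le CN^{-\gamma/(\nu+1)}$. In the case of equality, $\gamma=(\nu+1)/2$, and $m=N$ gives $e_N\le C\sqrt{(\log N)/N}$. Now apply Propositions \ref{upper} and \ref{lower}. \qed

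\subsection{Proof of Proposition \ref{clt}}\label{app:clt}

Define $R_i$, $\bm\psi_i$ and $\bm u_i$ by
\[
R_i=Q_i-\frac1T\sum_{t=1}^T\tilde\bz_{it}^{\otimes2},\qquad
\bm\psi_i=\frac1T\sum_{t=1}^T\tilde\bx_{it}\epsilon_{it}=\bm s_i+T^{-1/2}\bm u_i .
\]

\begin{lemma}\label{rem}
Under (A1)--(A4): (i) $\chi:=(\E\|R_i\|^2)^{1/2}=o(T^{-1/2})$; (ii) $\E\|\bm u_i\|^2\le C$, and $\|\bm u_i\|^2$ is uniformly integrable over all $T$ and all laws in $\cP$.
\end{lemma}

\begin{proof}
{\bf Part (i)}: Let $a_t=1(t\in I)/(Kh)-1/T$. These weights sum to zero, so $R_i=\sum_ta_t\zeta_{it}+D_i$. By Theorem \ref{dav} and (A4),
\[
\E\Big\|\sum_ta_t\zeta_{it}\Big\|^2\le C\sum_ta_t^2=C\,\frac{T-Kh}{KhT}\le\frac C{hT}=o(T^{-1}).
\]
By Lemma \ref{four},
\[
\E\|D_i\|^2\le C\,\E\|\bm\eta_{i1}\|^4\le\frac C{h^2}+\frac Ch\sum_{k<h}\Big(\frac{k+1}h\Big)^2\alpha(k)^{1-4/q}.
\]
This is $o(h^{-1})$ by dominated convergence, which suffices for bounded $K$. In the other case of (A4) it is $O(h^{-2})=o(T^{-1})$.

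{\bf Part (ii)}: The moment bound follows from Theorem \ref{dav}. For uniform integrability, condition on $c_i$ and let $\xi_t$ be a coordinate of $\tilde\bx_{it}\epsilon_{it}-\bm s_i$, so that $\E|\xi_t|^{q/2}\le C$. Truncate $\xi_t$ at level $B$ and center it. This splits the corresponding coordinate of $\bm u_i$ as $u=u_1+u_2$, where $u_1$ comes from the bounded parts. By Theorem \ref{dav} and the Cauchy--Schwarz inequality,
\[
\E u_2^2\le C\sum_{k\ge0}\min\{\alpha(k)^{1-4/q},B^{2-q/2}\},
\]
which tends to zero as $B\to\infty$.

Monotonicity and (A4) give $\alpha(k)\le Ck^{-q/(q-4)}$. Theorem \ref{rio} with $r=2+2/(q-4)$ then yields $\E|u_1|^r\le CB^r$. Finally,
\[
u^21(|u|>x)\le4u_2^2+4u_1^21(|u_1|>x/2).
\]
Take expectations, let $x\to\infty$, and then let $B\to\infty$.
\end{proof}

We turn to the proposition. Since $\|\E A_i-A\|\le\chi$, we have $\lambda_{\min}(\E A_i)\ge\kappa/2$ for large $n$. Define
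\[
\bm b_T=(\E A_i)^{-1}(\E R_i)[\bbeta_0],\qquad \bg_i=S_i-A_i(\bbeta_0+\bm b_T).
\]
Then $\|\bm b_T\|\le C\chi$. As $\E R_i=\E D_i$, \eqref{bias} also gives $\|\bm b_T\|\le C\Delta_T$.

Put $\omega=\tau+T^{-1/2}$, which is bounded. The identity $\bg_i-\bm\psi_i=R_i[\bbeta_0]-A_i\bm b_T$ and the bound $\E\|A_i\|^2\le C$ imply
\begin{equation}\label{g}
\E\bg_i=\E\bm\psi_i=\bm0,\qquad \E\|\bg_i-\bm\psi_i\|^2\le C\chi^2,\qquad \E\|\bg_i\|^2\le C\omega^2 .
\end{equation}
Write bars for averages over $i$. By Chebyshev's inequality and (A3),
\begin{equation}\label{A}
\hat A^{-1}-A^{-1}=O_{\Pr}(n^{-1/2}+\chi),\qquad
\hat\bbeta-\bbeta_0-\bm b_T=\hat A^{-1}\bar\bg=O_{\Pr}(\omega n^{-1/2}).
\end{equation}
Let $\rho_n=\omega n^{-1/2}+\chi$, so that $\rho_n=\tau n^{-1/2}+o(T^{-1/2})$. Then
\[
\hat A^{-1}\bar\bg-A^{-1}\bar{\bm\psi}=(\hat A^{-1}-A^{-1})\bar\bg+A^{-1}(\bar\bg-\bar{\bm\psi})=O_{\Pr}(n^{-1/2}\rho_n).
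\]
This proves \eqref{bah}.

Now assume (A5). Put $v_n=\sqrt n\,\sigma_{nT}$ and $X_i=\br'A^{-1}\bm\psi_i/v_n$. Condition (A5) gives $\rho_n=o(v_n)$, so the remainder above is $o_{\Pr}(\sigma_{nT})$. The $X_i$ are i.i.d.\ with mean zero and variance one, and
\[
|X_i|\le\frac{C\tau_\infty}{v_n}+\frac{C\|\bm u_i\|}{\sqrt T\,v_n}=o(\sqrt n)+O(1)\|\bm u_i\| ,
\]
where the $o$ and $O$ terms are nonrandom. Fix $\varepsilon>0$. For large $n$, on the event $|X_i|>\varepsilon\sqrt n$ the second term is at least $|X_i|/2$. Lemma \ref{rem}(ii) therefore gives the Lindeberg condition
\begin{equation}\label{lind}
\E[X_i^21(|X_i|>\varepsilon\sqrt n)]\to0 .
\end{equation}
The normal limit follows. \qed

\subsection{Proof of Corollary \ref{geom}}

Condition (A4) holds and $T-2h+1\sim T$. Since $\log T=o(T^\mu)$,
\[
\log(nT\Delta_T^2)=2\vartheta(1-2/q)T^\mu\{(T_n^*/T)^\mu-1+o(1)\}.
\]
In the first case this tends to $-\infty$, so $\bm b_T=o\{(nT)^{-1/2}\}$. Because $\underline\Delta_T\ge T^{-1}\alpha(T)^{1-2/q}$, an expression of the same form bounds $\log(n\underline\Delta_T^2)$ from below. In the second case it tends to $+\infty$, and Proposition \ref{lower}(ii) applies. \qed

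\section{Proofs for Section \ref{sec:inf}}

The notation of Appendix \ref{app:clt} remains in force.

\subsection{Proof of Proposition \ref{ccm}}

Put $Y_i=\br'\hat A^{-1}\hat\bg_i$. Then
\[
Y_i-v_nX_i=\br'(\hat A^{-1}-A^{-1})\bg_i+\br'A^{-1}(\bg_i-\bm\psi_i)-\br'\hat A^{-1}A_i(\hat\bbeta-\bbeta_0-\bm b_T).
\]
By \eqref{g}, \eqref{A} and Markov's inequality,
\[
\frac1n\sum_i(Y_i-v_nX_i)^2=O_{\Pr}(\rho_n^2)=o_{\Pr}(v_n^2).
\]
The Lindeberg condition \eqref{lind} implies $\max_i|X_i|=o_{\Pr}(\sqrt n)$. It also implies $n^{-1}\sum_iX_i^2\stackrel{\Pr}{\to}1$, because after truncation at $|X_i|\le\varepsilon\sqrt n$ this average has mean $1-o(1)$ and variance at most $\varepsilon^2$. Hence
\begin{equation}\label{Y}
\frac{\hat\sigma_{nT}^2}{\sigma_{nT}^2}=\frac1{nv_n^2}\sum_iY_i^2\stackrel{\Pr}{\to}1,\qquad \max_i|Y_i|=o_{\Pr}(\sqrt n\,v_n).
\end{equation}
The limit of the $t$-statistic follows from Proposition \ref{clt}. \qed

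\subsection{Proof of Proposition \ref{boot}}

Work on the event $\hat\lambda:=\lambda_{\min}(\hat A)\ge\kappa/2$, whose probability tends to one. Since $\sum_i\hat\bg_i=\bm0$,
\[
\bar\bg^*:=\hat S^*-\hat A^*\hat\bbeta=\frac1n\sum_i(w_i-1)\hat\bg_i .
\]
Write $\br'(\hat\bbeta^*-\hat\bbeta)=L^*+R^*$ with $L^*=\br'\hat A^{-1}\bar\bg^*$.

The variable $L^*$ is the mean of $n$ independent draws from $Y_1,\dots,Y_n$, which sum to zero. Thus $\E^*[(L^*)^2]=\hat\sigma_{nT}^2$. By the Berry--Esseen theorem and \eqref{Y},
\[
\sup_x|\Pr^*(L^*\le x\hat\sigma_{nT})-\Phi(x)|\le\frac{C\max_i|Y_i|}{(\sum_iY_i^2)^{1/2}}\stackrel{\Pr}{\to}0 .
\]
Both claims will follow once we show that $\E^*[(R^*)^2]=o_{\Pr}(\sigma_{nT}^2)$.

If no trimming occurs, then $R^*=-\br'\hat A^{-1}(\hat A^*-\hat A)(\hat A^*)^{-1}\bar\bg^*$. If trimming occurs, then $R^*=-L^*$ and $\|\hat A^*-\hat A\|\ge\hat\lambda/2$. In both cases
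\[
|R^*|\le2\hat\lambda^{-2}\|\hat A^*-\hat A\|\,\|\bar\bg^*\| .
\]
For any vectors $\bm a_1,\dots,\bm a_n$, the sum $\sum_i(w_i-1)\bm a_i$ is a sum of $n$ independent draws from the centered vectors $\bm a_i-\bar{\bm a}$. Expanding its fourth moment gives
\[
\E^*\Big\|\sum_i(w_i-1)\bm a_i\Big\|^4\le4\Big(\sum_i\|\bm a_i-\bar{\bm a}\|^2\Big)^2\le4\Big(\sum_i\|\bm a_i\|^2\Big)^2 .
\]
By \eqref{g} and \eqref{A}, $n^{-1}\sum_i\|\hat\bg_i\|^2=O_{\Pr}(\omega^2)$. The Cauchy--Schwarz inequality now yields
\[
\E^*[(R^*)^2]\le\frac C{n^4}\sum_i\|A_i\|^2\sum_i\|\hat\bg_i\|^2=O_{\Pr}(\omega^2/n^2).
\]
This is $o_{\Pr}(\sigma_{nT}^2)$, because $\omega/n\le n^{-1/2}\rho_n=o(\sigma_{nT})$.

The particular form of $Q_i$ entered this argument only through Lemma \ref{rem}(i); the bound $\bm b_T=O(\Delta_T)$ was not used. For the FE estimator, $R_i=-(T^{-1}\sum_t\tilde\bz_{it})^{\otimes2}$. Lemma \ref{four} and dominated convergence again give $\E\|R_i\|^2=o(T^{-1})$, so the same proof applies. \qed

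\subsection{Proof of Proposition \ref{nec}}

Let $\tilde\beta^1$ be uniformly normal.

{\bf Step 1}: $nT\underline\Delta_T^2\to0$. We first check that the laws $P_0,P_1$ of Appendix \ref{app:lower} lie in $\cP_T^+$. For type $j$, condition on all variables other than $\{\xi_t^0\}$. The sum $\sum_t\tilde x_t^1\epsilon_t$ is then affine in these signs, with coefficients $(1-W_t)(\xi_t^1-L\theta_j)$. Its second moment is thus at least $T(1-\theta_j)$. Averaging over types, it is at least $T(1-\theta_\ell)\ge3T/4$ under both laws. Since $A^{11}\le2$, we get $nT\sigma_{nT}^2\ge3/16>1/6$.

The estimator has the same distribution under $P_0$ and $P_1$. Computing the probability of $\{\tilde\beta^1\le\beta_0^1(P_1)\}$ under each law gives
\[
\Phi\Big(\frac{\beta_0^1(P_1)-\beta_0^1(P_0)}{\sigma_{nT}(P_0)}\Big)\to\frac12 .
\]
Hence $\underline\Delta_T\ll\sigma_{nT}(P_0)$. As $\tau=0$, Theorem \ref{dav} gives $\sigma_{nT}(P_0)\le C(nT)^{-1/2}$, and the claim follows.

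{\bf Step 2}: $T/n\to0$. If this fails, then $n/T\to v\in[0,\infty)$ along a subsequence. Fix $\lambda>0$, and for $n>\lambda$ consider the model
\[
y_{it}=c_ix_{it}^1+\xi_{it},\qquad c_i\sim\text{Bernoulli}(\lambda/n),
\]
where the $x_{it}^a$ and $\xi_{it}$ are symmetric signs and all variables on the right are independent. Here $\beta_0^1=\lambda/n$ and
\[
n^2\sigma_{nT}^2=\lambda(1-\lambda/n)+n/T .
\]
The model lies in $\cP_T^+$, so $n\tilde\beta^1\stackrel{d}{\to}N(\lambda,\lambda+v)$ along the subsequence.

Let $\mathrm i=\sqrt{-1}$ and $\varphi_{nk}=\E[\exp(\mathrm in\tilde\beta^1)\mid\sum_ic_i=k]$. This number does not depend on $\lambda$. By a diagonal argument, along a further subsequence $\varphi_{nk}\to\varphi_k$ for every $k$, with $|\varphi_k|\le1$. The law of $\sum_ic_i$ tends to Poisson$(\lambda)$ in total variation. Therefore
\[
\sum_{k\ge0}e^{-\lambda}\frac{\lambda^k}{k!}\varphi_k=\exp\Big(\mathrm i\lambda-\frac{\lambda+v}2\Big)\qquad\text{for all }\lambda>0 .
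\]
Comparing power series in $\lambda$ gives $\varphi_k=e^{-v/2}(1/2+\mathrm i)^k$. This is unbounded in $k$, a contradiction.

{\bf Step 3}: Polynomial mixing. By the proof of Corollary \ref{poly}, $\underline\Delta_T\ge C^{-1}T^{-\gamma}$, so Steps 1 and 2 give necessity. Conversely, let $T\ll n\ll T^{2\gamma-1}$ and $K=3$. Along any sequence in $\cP_T^+$, conditions (A4) and (A5) hold and $\Delta_T\le CT^{-\gamma}\ll\sigma_{nT}$. Proposition \ref{clt} completes the proof. \qed

\begin{thebibliography}{99}
\bibitem{A87} Arellano, M. (1987). Computing robust standard errors for within-groups estimators. {\em Oxford Bull. Econ. Statist.} 49, 431--434.
\bibitem{BKM55} Blumen, I., Kogan, M. and McCarthy, P. J. (1955). {\em The Industrial Mobility of Labor as a Probability Process}. Cornell University.
\bibitem{BJW24} Bonhomme, S., Jochmans, K. and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem. Preprint.
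\bibitem{D68} Davydov, Yu. A. (1968). Convergence of distributions generated by stationary stochastic processes. {\em Theory Probab. Appl.} 13, 691--696.
\bibitem{DJ15} Dhaene, G. and Jochmans, K. (2015). Split-panel jackknife estimation of fixed-effect models. {\em Rev. Econ. Stud.} 82, 991--1030.
\bibitem{DMR94} Doukhan, P., Massart, P. and Rio, E. (1994). The functional central limit theorem for strongly mixing processes. {\em Ann. Inst. H. Poincar\'e Probab. Statist.} 30, 63--82.
\bibitem{FGLV26} Fern\'andez-Val, I., Gao, W. Y., Liao, Y. and Vella, F. (2026). Dynamic heterogeneous distribution regression panel models, with an application to labor income processes. arXiv:2202.04154.
\bibitem{GK14} Galvao, A. F. and Kato, K. (2014). Estimation and inference for linear panel data models under misspecification when both $n$ and $T$ are large. arXiv:1403.2085.
\bibitem{GW05} Gon\c{c}alves, S. and White, H. (2005). Bootstrap standard error estimates for linear regression. {\em J. Amer. Statist. Assoc.} 100, 970--979.
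\bibitem{GH86} Griliches, Z. and Hausman, J. A. (1986). Errors in variables in panel data. {\em J. Econometrics} 31, 93--118.
\bibitem{HJ26} Heller, V. and Jochmans, K. (2026). Iterated-bootstrap inference for panel-data models. TSE Working Paper 1754.
\bibitem{HJ24} Higgins, A. and Jochmans, K. (2024). Bootstrap inference for fixed-effect models. {\em Econometrica} 92, 411--427.
\bibitem{LY18} Liao, Y. and Yang, X. (2018). Uniform inference for characteristic effects of large continuous-time linear models. arXiv:1711.04392.
\bibitem{LS23} Lu, X. and Su, L. (2023). Uniform inference in linear panel data models with two-dimensional heterogeneity. {\em J. Econometrics} 235, 694--719.
\bibitem{N81} Nickell, S. (1981). Biases in dynamic models with fixed effects. {\em Econometrica} 49, 1417--1426.
\bibitem{O10} Okui, R. (2010). Asymptotically unbiased estimation of autocovariances and autocorrelations with long panel data. {\em Econometric Theory} 26, 1263--1304.
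\bibitem{OY19} Okui, R. and Yanagi, T. (2019). Panel data analysis with heterogeneous dynamics. {\em J. Econometrics} 212, 451--475.
\bibitem{R95} Rio, E. (1995). A maximal inequality and dependent Marcinkiewicz--Zygmund strong laws. {\em Ann. Probab.} 23, 918--937.
\bibitem{R17} Rio, E. (2017). {\em Asymptotic Theory of Weakly Dependent Random Processes}. Springer.
\bibitem{W80} White, H. (1980). Using least squares to approximate unknown regression functions. {\em Internat. Econ. Rev.} 21, 149--170.
\end{thebibliography}

\end{document}
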